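\documentclass[11pt]{article}
\usepackage[centertags]{amsmath}
\usepackage{amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{definition}{Definition}[section]
\numberwithin{equation}{section}
\newcommand{\A}{\mathcal{A}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\pw}[1]{^{\langle #1\rangle}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{\textbf{Blind calibration of low-rank matrix measurements under a restricted isometry condition}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{quote}
{\bf Abstract.}~~In completely perturbed low-rank matrix recovery, the decoder holds an inaccurate copy of the measurement operator $\A:\R^{m\times n}\to\R^M$, $m\le n$. The known guarantees need a small perturbation and leave an error proportional to it. We show that the operator can instead be computed from its own outputs. Let $\A$ be any operator with restricted isometry constant $\delta_s\le1/3$, where $\max\{3r,400\}\le s\le m$. Suppose we see only its measurements of independent unknown rank-$r$ matrices with standard Gaussian factors, in Gaussian noise of small constant relative size. We give an algorithm that finds $\A$ to inverse polynomial accuracy, up to the unavoidable rotations and transposition, with time and sample size $M^{O(\log n)}$. It needs no initial guess and no randomness in $\A$. The cost is polynomial if $s\ge rn^{\nu}$ or $r\ge\nu n$ for a fixed $\nu>0$. The main tool is that the dual of a Schatten $p$-minimization problem can be solved without knowing the operator. When a copy of $\A$ with a Gaussian perturbation of relative size $\epsilon$ is also available, we show that the optimal relative root mean square error for such matrices has order $\min\{1,\epsilon\sqrt{n/(mM)}\}$.
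\end{quote}

\section{Introduction}

Low-rank matrix recovery seeks a matrix $X\in\R^{m\times n}$, $m\le n$, of rank at most $r$ from
\begin{align}\label{eq.model}
\hat y=\A(X)+z,
\end{align}
where $\A:\R^{m\times n}\to\R^M$ is linear and $z$ is noise. If $\A$ is known and has the restricted isometry property (RIP), nuclear norm minimization solves the problem stably, and $M$ can be of order $rn$ \cite{RFP,CP,CZ}. In the completely perturbed model, introduced for vectors by Herman and Strohmer \cite{HS}, the decoder knows only $\hat\A=\A+\mathcal E$. Huang, Wang, Zhang and Wang \cite{HWZW} studied the Schatten $p$ decoder
\begin{align}\label{eq.sp}
\min_{W}\|W\|_p^p~~\mbox{s.t.}~~\|\hat\A(W)-\hat y\|_2\le\epsilon'
\end{align}
in this model for $0<p<1$. Their condition requires the relative size $\epsilon$ of $\mathcal E$ on low-rank matrices to be below $\sqrt2-1$, and their error bound contains a term of order $\epsilon\|X\|_F$. For a single observation and a worst-case $\mathcal E$, this term is unavoidable, since rescaling $\A$ has the same effect as rescaling $X$.

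An instrument, however, is normally used many times. Suppose that we have \emph{snapshots}
\begin{align}\label{eq.snap}
y_j=\A(X_j)+z_j,\qquad X_j=P_jQ_j,\qquad j=1,\dots,N,
\end{align}
where the $X_j$ are unknown. As in the experiments of \cite{HWZW}, the factors $P_j\in\R^{m\times r}$ and $Q_j\in\R^{r\times n}$ have independent standard Gaussian entries. We ask whether the RIP, which makes recovery possible for a known operator, also allows us to compute the operator from the snapshots. If it does, the size of $\mathcal E$ no longer limits recovery.

The closest earlier work is that of Soh and Chandrasekaran \cite{SC}, who posed this factorization problem as the low-rank analogue of dictionary learning. Under the RIP and isotropy assumptions they proved local convergence of an alternating method, and they left its initialization open. Chen, Li, Li and Zhang \cite{CLLZ} learn quadratic transformations of a Gaussian vector from moments. Their transformation must be randomly smoothed, and the number of outputs must be roughly quadratic in the dimension of the Gaussian vector. In (\ref{eq.snap}) that dimension is $r(m+n)$, and $M$ may be linear in it.

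For sparse vectors, Barak, Kelner and Steurer \cite{BKS} learn overcomplete dictionaries in polynomial or quasi-polynomial time, depending on the sparsity. They use a high moment as a substitute for a maximum norm; see also \cite{MSS}. We borrow this idea, together with local search on cumulants from independent component analysis \cite{FJK,AGMS}. Those methods list finitely many atoms. Here the atoms $\A(uv^\top)$ form a continuum, so one must also find the bilinear structure that relates them.

Our contributions are as follows. First, for every operator satisfying the RIP condition (\ref{eq.rip}) below, we recover $\A$ up to its natural symmetries from the snapshots (\ref{eq.snap}), with Gaussian noise of small constant relative size. The time is quasi-polynomial in general and polynomial in the regimes of Remark \ref{rem.cost}. Second, we prove the deterministic statement behind this: such an operator can be reconstructed from finitely many Schatten norms of its adjoint and one rough measurement of an unknown low-rank matrix. Third, for Gaussian $\mathcal E$ we determine the order of the error that remains after calibration.

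Section 2 states the results and Section 3 proves them. Section 4 summarizes the algorithm, and Section 5 concludes.

\section{Notation and main results}

We write $\sigma_i(X)$ for the singular values in decreasing order, and $\|X\|$, $\|X\|_F$, $\|X\|_*$, $\|X\|_q$ for the spectral, Frobenius, nuclear and Schatten norms. The best rank-$r$ approximation is $X_{[r]}$, and $X_{[r]^c}=X-X_{[r]}$. The norm $\|\A\|_{op}$ is taken from $\|\cdot\|_F$ to $\|\cdot\|_2$. The letters $c,C,C_i$ denote positive absolute constants, and $c,C$ may change from line to line. Time means the number of real arithmetic operations, with symmetric eigendecomposition counted at polynomial cost.

\begin{definition}
The restricted isometry constant $\delta_s$ of $\A$ is the least $\delta$ for which $\big|\|\A(X)\|_2^2-\|X\|_F^2\big|\le\delta\|X\|_F^2$ whenever $\operatorname{rank}(X)\le s$.
\end{definition}

Our only assumption on the operator, in force throughout, is
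\begin{align}\label{eq.rip}
\delta_s\le\tfrac13\qquad\mbox{for an integer $s$ with}\quad\max\{3r,400\}\le s\le m\le n.
\end{align}
It implies $M\ge n$. The integers $m,n,r,s$ are known to the algorithm.

\begin{definition}
A \emph{symmetry} is a map $g(X)=UXV^\top$ with $U,V$ orthogonal or, when $m=n$, a map $g(X)=UX^\top V^\top$. An operator $\tilde\A$ is an \emph{$\eta$-calibration} of $\A$ if $\|\tilde\A-\A\circ g\|_{op}\le\eta$ for some symmetry $g$.
\end{definition}

The operators $\A$ and $\A\circ g$ produce snapshots with the same law, so this ambiguity cannot be removed using snapshots. In (\ref{eq.snap}) we take $z_j\sim\mathcal N(0,\Sigma)$, where $\Sigma$ is unknown and $\|\Sigma\|\le M^3$. All $P_j,Q_j,z_j$ are independent.

\begin{theorem}\label{the.1}
Assume (\ref{eq.rip}) and let $0<\eta\le1/10$. Consider either of the following settings.
\begin{itemize}
\item[(a)] No copy of $\A$ is given, and $q$ is the least even integer with
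\[
q\ge C_1\left(\frac{\log(n/\eta)}{\log s}+\frac{\log(m/r)}{\log(s/r)}\right).
\]
\item[(b)] A copy $\hat\A=\A+\mathcal E$ is given, where $\|\mathcal E(e_1e_1^\top)\|_2\le3/4$ and $\mathcal E$ is otherwise arbitrary, and $q$ is the least even integer with $q\ge C_1\log(n/\eta)/\log s$.
\end{itemize}
There is an algorithm that uses $N=(Mq)^{C_2q}$ snapshots and time $(Mq)^{Cq}$ and has the following property. Outside an event of probability $1/M$, it returns an $\eta$-calibration $\tilde\A$, provided in setting (a) that $\|z_j\|_2\le\frac12\|\A(X_j)\|_2$ for at least one $j$.

Let $g$ be the symmetry of this calibration. For every matrix $X$, every $z$ in (\ref{eq.model}) and every $\epsilon'\ge\|z\|_2+\eta\|X\|_F$, a minimizer $X^*$ of $\|W\|_*$ subject to $\|\tilde\A(W)-\hat y\|_2\le\epsilon'$ satisfies
\begin{align}\label{eq.rec}
\|g(X^*)-X\|_F\le C\epsilon'+C\frac{\|X_{[r]^c}\|_*}{\sqrt r}.
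\end{align}
\end{theorem}

\begin{remark}\label{rem.cost}
Let $\eta\ge n^{-O(1)}$ and fix $\nu>0$. The cost is always $M^{O(\log n)}$. This includes $s=\max\{3r,400\}$, where (\ref{eq.rip}) can hold with the optimal order $M=O(rn)$ \cite{CP}. In setting (a) the cost is polynomial if $s\ge rn^\nu$ or $r\ge\nu n$. In setting (b) it is polynomial if $s\ge n^\nu$, and in particular if $r\ge n^\nu$.
\end{remark}

\begin{remark}
The bound (\ref{eq.rec}) does not involve $\mathcal E$, and one symmetry $g$ serves for all $X$. Thus singular values, and distances between signals, are recovered essentially as if $\A$ were known. The restriction on $\mathcal E$ in (b) follows from the condition of \cite{HWZW}, and (b) allows noise as strong as the signal. In (a), if $\tr\Sigma\le\E\|X_j\|_F^2/24$, then by the Markov and Paley--Zygmund inequalities each snapshot meets the proviso with probability at least $c$. The noise therefore need not decrease with $\eta$.
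\end{remark}

The law of the $X_j$ is used to estimate the polynomials
\[
F_k(a)=\|\A^*a\|_k^k,\qquad a\in\R^M,\quad k\mbox{ even}.
\]
The rest of the argument is deterministic. Call a unit vector $a_0$ an \emph{$(r_0,\beta)$-seed}, where $r_0\le s$ and $\beta>0$, if $\ip{a_0}{\A(X_0)}\ge\beta\|\A(X_0)\|_2$ for some nonzero $X_0$ of rank at most $r_0$. The matrix $X_0$ need not be known.

\begin{theorem}\label{the.2}
Assume (\ref{eq.rip}). Let $0<\eta\le1/10$, suppose that $\theta:=\sqrt{2r_0/(\beta^2s)}<1$, and let $q$ be even with
\begin{align}\label{eq.q}
q\ge\max\left\{C_3\frac{\log(n/\eta)}{\log s},~\frac{\log(4m/r_0)}{\log(1/\theta)}\right\}.
\end{align}
Put $L=(Mq)^q$. Suppose we are given the coefficients of $F_q,F_{q+2},\dots,F_{4q}$ to within $L^{-C_4}$, and a list of $N$ unit vectors that contains an $(r_0,\beta)$-seed. Then a deterministic algorithm computes an $\eta$-calibration in time $NL^{C}$.
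\end{theorem}

After calibration, $\hat\A$ is needed only to identify $g$. For a Gaussian perturbation, which is the kind tested in \cite{HWZW}, we find the exact order of the resulting error.

\begin{theorem}\label{the.3}
Assume (\ref{eq.rip}). Let the matrix of $\mathcal E$ have independent $\mathcal N(0,\epsilon^2/M)$ entries, independent of the snapshots, and put $\gamma=\epsilon\sqrt{n/(mM)}$. Let $X=PQ$ be a further independent signal as in (\ref{eq.snap}), observed without noise.
\begin{itemize}
\item[(i)] Suppose $\gamma\le c$. With probability at least $1-3e^{-n}$ over $\mathcal E$, the following holds. From $\hat\A$, $\hat y$ and any $\eta$-calibration with $\eta\le\gamma/(1+\epsilon)$, one can compute in polynomial time an estimate $\hat X$ with
\[
\E_X\|\hat X-X\|_F^2\le C\gamma^2\,\E\|X\|_F^2.
\]
\item[(ii)] For every estimator based on $\hat\A$, $\hat y$ and any number of snapshots, there is an orthogonal $V$ such that, when the true operator is $W\mapsto\A(WV)$,
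\[
\E\|\hat X-X\|_F^2\ge c\min\{1,\gamma^2\}\,\E\|X\|_F^2.
\]
\end{itemize}
\end{theorem}

\begin{remark}
Here $\E\|\mathcal E(W)\|_2^2=\epsilon^2\|W\|_F^2$, so $\epsilon$ is the relative perturbation. For square matrices, Theorems \ref{the.1}(a) and \ref{the.3} reduce the relative error from order $\epsilon$ to order $\epsilon/\sqrt M$, and they tolerate $\epsilon$ up to $c\sqrt M$.
\end{remark}

\section{Proofs of the main results}

We begin with four lemmas. For odd $\ell$ let $Z\pw{\ell}=(ZZ^\top)^{(\ell-1)/2}Z$. This operation keeps the singular vectors and raises the singular values to the power $\ell$. We have
\begin{align}\label{eq.grad}
\nabla F_k(a)=k\,\A\big((\A^*a)\pw{k-1}\big).
\end{align}
The first lemma collects standard consequences of the RIP.

\begin{lemma}\label{lem.1}
For all $a\in\R^M$ and $H\in\R^{m\times n}$,
\begin{align}
\|(\A^*a)_{[s]}\|_F^2&\le\tfrac43\|a\|_2^2,\label{eq.top}\\
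\|\A(H)\|_2&\le2\|H\|_F+2\|H\|_*/\sqrt s,\label{eq.up}\\
\|H\|_F&\le2\|\A(H)\|_2+3\|H\|_*/\sqrt s.\label{eq.low}
\end{align}
Moreover $\|\A(H)\|_2^2\le\frac43\|H\|_*^2$, and hence $\|\A\|_{op}^2\le\frac43m$.
\end{lemma}

\begin{proof}
For $Z=\A^*a$ we have $\|Z_{[s]}\|_F^2=\ip a{\A(Z_{[s]})}$, which gives (\ref{eq.top}). Split the singular value decomposition of $H$ into consecutive blocks $H_0,H_1,\dots$ of $s$ terms. Then $\|H_{i}\|_F\le\|H_{i-1}\|_*/\sqrt s$ for $i\ge1$, so $\sum_{i\ge1}\|H_i\|_F\le\|H\|_*/\sqrt s$. The triangle inequality gives (\ref{eq.up}). It also gives
\[
\sqrt{2/3}\,\|H_0\|_F\le\|\A(H)\|_2+\sqrt{4/3}\sum_{i\ge1}\|H_i\|_F,
\]
and (\ref{eq.low}) follows. For the last assertion, split $H$ into rank-one terms.
\end{proof}

\begin{lemma}\label{lem.2}
Let $Z=\A^*a=\sum_{i\le m}\zeta_iu_iv_i^\top$ be a singular value decomposition, and complete the $v_i$ to an orthonormal basis. Then $\nabla^2F_k(a)=k\,\A\mathcal D\A^*$, where $\mathcal D$ is positive semidefinite with the following orthogonal eigenbasis.
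\begin{itemize}
\item The matrix $u_iv_i^\top$ has eigenvalue $(k-1)\zeta_i^{k-2}$.
\item The matrices $u_iv_j^\top\pm u_jv_i^\top$ $(i<j\le m)$ and $u_iv_j^\top$ $(j>m)$ have eigenvalues between $\frac12\zeta_i^{k-2}$ and $(k-1)\zeta_i^{k-2}$.
\end{itemize}
\end{lemma}

\begin{proof}
By (\ref{eq.grad}), $\mathcal D$ is the derivative of $Z\mapsto Z\pw{k-1}$. The product rule gives the eigenvalue $\sum_{t=0}^{k-2}\zeta_i^{k-2-t}(\pm\zeta_j)^t$ on $u_iv_j^\top\pm u_jv_i^\top$, and the eigenvalue $\zeta_i^{k-2}$ on $u_iv_j^\top$ for $j>m$. For the minus sign and $\zeta_i>0$, the sum equals $(\zeta_i^{k-1}+\zeta_j^{k-1})/(\zeta_i+\zeta_j)\ge\frac12\zeta_i^{k-2}$.
\end{proof}

The next lemma shows that, above a certain level, every approximate local maximum of $F_q$ on the sphere yields nearly the image of a rank-one matrix.

\begin{lemma}\label{lem.3}
Let $q\ge C$ be even, and let the unit vector $a$ satisfy
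\begin{align}
F_q(a)&\ge2m\Big(\frac4{3s}\Big)^{q/2},\label{eq.level}\\
b^\top\nabla^2F_q(a)\,b&\le3qF_q(a)\quad\mbox{for all unit }b\perp a.\label{eq.second}
\end{align}
Then $y=\nabla F_{2q+2}(a)/\|\nabla F_{2q+2}(a)\|_2$ satisfies $\|y-\A(X)\|_2\le C/q$ for some $X$ of rank one.
\end{lemma}

\begin{proof}
Use the notation of Lemma \ref{lem.2}, and put $w_i=\A(u_iv_i^\top)$. By (\ref{eq.top}), $\zeta_i^2\le4/(3s)$ for $i>s$. By (\ref{eq.level}), these indices contribute at most half of $F_q(a)$. Applying (\ref{eq.top}) again,
\begin{align}\label{eq.Fq}
F_q(a)\le2\sum_{i\le s}\zeta_i^q\le\tfrac83\zeta_1^{q-2}.
\end{align}
Lemma \ref{lem.2} and (\ref{eq.second}) now give, for every unit $b\perp a$,
\begin{align}\label{eq.test}
(q-1)\sum_{i\le2}\zeta_i^{q-2}\ip b{w_i}^2\le8\zeta_1^{q-2}.
\end{align}

We use two test vectors. Since $\ip a{w_1}=\zeta_1$, taking $b$ parallel to $w_1-\zeta_1a$ gives $\|w_1\|_2^2-\zeta_1^2\le8/(q-1)$. This also holds if $w_1=\zeta_1a$. As $\|w_1\|_2^2\ge2/3$, we get $\zeta_1^2\ge1/3$. Then (\ref{eq.Fq}) yields $\sum_i(\zeta_i/\zeta_1)^q\le8$.

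Next choose $Y\in\operatorname{span}\{u_1v_1^\top,u_2v_2^\top\}$ with $\|Y\|_F=1$ and $\ip YZ=0$. The vector $b=\A(Y)/\|\A(Y)\|_2$ is orthogonal to $a$, and $\sum_{i\le2}\ip b{w_i}^2\ge\ip b{\A(Y)}^2\ge2/3$. So (\ref{eq.test}) gives $(\zeta_2/\zeta_1)^{q-2}\le12/(q-1)$. Consequently
\[
\big\|\zeta_1^{-(2q+1)}Z\pw{2q+1}-u_1v_1^\top\big\|_*=\sum_{i\ge2}(\zeta_i/\zeta_1)^{2q+1}\le\frac{96}{q-1}.
\]
Apply $\A$, use Lemma \ref{lem.1} and (\ref{eq.grad}), and normalize.
\end{proof}

We now come to the main tool. For $y\in\R^M$ and $\mu>0$ define
\begin{align}\label{eq.dual}
a(y,\mu)=\arg\max_a\Big\{\ip ay-\frac1qF_q(a)-\frac\mu2\|a\|_2^2\Big\},\qquad
\bar X=\big(\A^*a(y,\mu)\big)\pw{q-1}.
\end{align}
The objective is strongly concave, and its optimality condition is
\begin{align}\label{eq.opt}
y=\A(\bar X)+\mu a.
\end{align}
Thus $\bar X$ minimizes $\frac1p\|W\|_p^p+\frac1{2\mu}\|\A(W)-y\|_2^2$ with $p=q/(q-1)$. We cannot form $\bar X$ without $\A$. However, $a=a(y,\mu)$ depends on $\A$ only through $F_q$, and
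\begin{align}\label{eq.blind}
\|\bar X\|_F^2=F_{2q-2}(a),\qquad\|\bar X\|_4^4=F_{4q-4}(a),\qquad
\A(\bar X\pw3)=\frac{\nabla F_{3q-2}(a)}{3q-2}.
\end{align}
So these three quantities can be computed from the $F_k$. Although $p>1$, the next lemma shows that the bias of $\bar X$ can be made exponentially small in $q$. Put
\[
\tau=19/\sqrt s,\qquad\mu_*=m\tau^q.
\]

\begin{lemma}\label{lem.4}
Let $\mu\ge\mu_*$. Suppose that $\operatorname{rank}(X)\le2$, $\|X\|\le2$ and $\|y-\A(X)\|_2\le\mu$. Then
\[
\|a(y,\mu)\|_2\le14,\qquad\|\bar X-X\|_F\le C\mu,\qquad\|\bar X-X\|_*\le C\sqrt s\,\mu.
\]
\end{lemma}

\begin{proof}
Write $a=a(y,\mu)$, $\alpha=\|a\|_2$, $Z=\A^*a$ and $H=X-\bar X$. Let $\zeta_i=\sigma_i(Z)$, $x_i=\zeta_i^{q-1}=\sigma_i(\bar X)$ and $t=\sum_{i>2}x_i$. By (\ref{eq.opt}), $\|\A(H)-\mu a\|_2\le\mu$. Hence
\begin{align}\label{eq.a1}
\|\A(H)\|_2\le\mu(\alpha+1),\qquad\ip ZH\ge\mu(\alpha^2-\alpha).
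\end{align}
Since $\sigma_{i+2}(H)\le x_i$, we have $\|H\|_*\le2\|H\|_F+t$. Inserting this in (\ref{eq.low}) and using $s\ge144$ gives
\begin{align}\label{eq.a2}
\|H\|_F\le4\mu(\alpha+1)+6t/\sqrt s.
\end{align}

By von Neumann's trace inequality,
\[
\ip ZH\le\sum_{i\le2}\zeta_i\big(\sigma_i(X)-x_i\big)-\sum_{i>2}\zeta_i^q.
\]
A term of the first sum is positive only if $x_i<2$, and then $\zeta_i\le2$. By Mirsky's inequality, that sum is at most $2\sqrt2\|H\|_F\le3\|H\|_F$. For the second sum, use $\zeta^q\ge\tau\zeta^{q-1}-\tau^q$, which holds for all $\zeta\ge0$. Since $m\tau^q\le\mu$, we obtain
\[
\ip ZH\le3\|H\|_F-19t/\sqrt s+\mu.
\]
Together with (\ref{eq.a1}) and (\ref{eq.a2}), this yields
\[
\mu(\alpha^2-13\alpha-13)+t/\sqrt s\le0.
\]
Therefore $\alpha\le14$ and $t\le56\sqrt s\,\mu$. The bounds on $H$ follow from (\ref{eq.a2}) and $\|H\|_*\le2\|H\|_F+t$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{the.2}]
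Since $s\le n$, condition (\ref{eq.q}) gives $q\ge C_3$. Since $s\ge400$, we have $\tau\le s^{-c}$. Hence, for any prescribed absolute constant $C'$, a large enough $C_3$ ensures
\begin{align}\label{eq.mu}
L^{-1}\le\mu_*\le\eta\,(nq)^{-C'}.
\end{align}

We first deal with precision. On the ball $\|a\|_2\le15$, the given $F_k$ and their derivatives up to order three are bounded by $L^{O(1)}$ and known to within $L^{O(1)-C_4}$. Under the hypotheses of Lemma \ref{lem.4}, $a(y,\mu)$ lies in this ball. For $\mu_*\le\mu\le1$, projected gradient ascent for (\ref{eq.dual}) on the ball contracts by a factor $1-L^{-O(1)}$ per step. So, if $C_4$ is large, we obtain in time $L^{O(1)}$ the values, gradients and Hessians of the $F_k$ at $a(y,\mu)$ to within $\mu_*^3$. These errors are absorbed in the estimates below.

\emph{Step 1: reaching a rank-one image.} Let $a_0$ be a seed. Then $\|(\A^*a_0)_{[r_0]}\|_F\ge\ip{\A^*a_0}{X_0}/\|X_0\|_F\ge\beta\sqrt{2/3}$. By the power mean inequality and (\ref{eq.q}),
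\[
F_q(a_0)\ge r_0\Big(\frac{2\beta^2}{3r_0}\Big)^{q/2}=r_0\theta^{-q}\Big(\frac4{3s}\Big)^{q/2}\ge4m\Big(\frac4{3s}\Big)^{q/2}.
\]
Start from the vector $a$ in the list with the largest computed value of $F_q$. It satisfies (\ref{eq.level}), and in particular $F_q(a)\ge L^{-1}$.

Compute the top eigenvalue and a unit top eigenvector $b$ of the Hessian restricted to $a^\perp$. If the computed eigenvalue is at most $\frac52qF_q(a)$, stop; then (\ref{eq.second}) holds. Otherwise the function $\phi(t)=F_q(a\cos t+b\sin t)$ has
\[
\phi''(0)=b^\top\nabla^2F_q(a)b-qF_q(a)\ge L^{-1}.
\]
By Taylor's theorem, for a step $t=L^{-C}$ one of $\phi(\pm t)$ exceeds $\phi(0)$ by $L^{-O(1)}$. Move to the better of these two points and repeat. As $F_q\le L^{O(1)}$ on the sphere, the process stops after $L^{O(1)}$ steps. Lemma \ref{lem.3} then gives a unit vector $y$ within $C/q$ of the image of a rank-one matrix.

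\emph{Step 2: reducing the error.} Let $\mu_0$ be a small absolute constant and $\mu_*\le\mu\le\mu_0$. Suppose that $\|y\|_2=1$ and $\|y-\A(X)\|_2\le\mu$ with $\operatorname{rank}(X)=1$. Then $0.8\le\|X\|\le1.3$, so Lemma \ref{lem.4} applies. The matrix $\bar X_{[1]}$ is a best rank-one approximation of $\bar X$ in both the Frobenius and the nuclear norm. Hence $R=\bar X-\bar X_{[1]}$ satisfies $\|R\|_F\le C\mu$ and $\|R\|_*\le C\sqrt s\mu$. Now $\bar X\pw3=(\bar X_{[1]})\pw3+R\pw3$, and (\ref{eq.up}) gives
\[
\|\A(R\pw3)\|_2\le2\|R\|^2\big(\|R\|_F+\|R\|_*/\sqrt s\big)\le C\mu^3.
\]
Also $\sigma_1(\bar X)\in[\frac12,2]$. Compute $\A(\bar X\pw3)$ by (\ref{eq.blind}) and normalize it. The result is within $C\mu^3\le\mu/2$ of the image of a rank-one matrix.

If $C_3$ is large, Step 1 allows us to start with $\mu=\mu_0$. We repeat this update, halving $\mu$ each time, until $\mu_*\le\mu<2\mu_*$. For the final pair $(y,\mu)$ put $a=a(y,\mu)$, and write $\A^*a$ as in Lemma \ref{lem.2}, with $u=u_1$ and $v=v_1$. Then
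\begin{align}\label{eq.spike}
\tfrac12\le\zeta_1^{q-1}\le2,\qquad\zeta_2^{q-1}\le C\mu,\qquad
\big\|F_{2q-2}(a)^{-1/2}y-\A(uv^\top)\big\|_2\le C\mu.
\end{align}

\emph{Step 3: the tangent space.} Let
\[
T=\{\alpha uv^\top+xv^\top+uw^\top:~\alpha\in\R,~x\perp u,~w\perp v\},\qquad d=\dim T=m+n-1.
\]
Every matrix in $T$ has rank at most two, so the RIP holds on all of $T$. Apply Lemma \ref{lem.2} with $k=q+2$. The operator $\mathcal D$ preserves $T$. By (\ref{eq.spike}), it is at least $1/8$ on $T$ and at most $Cq\mu$ on $T^\perp$. Thus $\A\mathcal D\A^*$ is within $Cqm\mu$ of a positive semidefinite matrix with range $\A(T)$ whose nonzero eigenvalues are at least $1/12$.

Let $B\in\R^{M\times d}$ consist of orthonormal eigenvectors for the $d$ largest eigenvalues of the computed Hessian $\nabla^2F_{q+2}(a)$. Let $\Pi$ be the orthogonal projection onto $\A(T)$. The Davis--Kahan theorem gives $\|B-\Pi B\|\le\mu':=Cqm\mu$. Define a linear map $\xi\mapsto X(\xi)$ from $\R^d$ onto $T$ by $\A(X(\xi))=\Pi B\xi$. Its singular values lie in $[0.8,1.3]$.

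For $\|\xi\|_2\le1$, Lemma \ref{lem.4} applies to $X(\xi)$ with data $(B\xi,\mu')$. By (\ref{eq.blind}) we can therefore evaluate
\begin{align}\label{eq.maps}
\A(X(\xi)),\qquad\|X(\xi)\|_F^2,\qquad\A\big(X(\xi)\pw3\big),\qquad\|X(\xi)\|_4^4
\end{align}
to within $C\sqrt m\,\mu'$. These are homogeneous polynomial maps of degrees one to four, so polarization gives their coefficients to within $(nq)^C\mu$. By (\ref{eq.spike}) we also know, to this accuracy, the vector $\xi_0$ with $X(\xi_0)=uv^\top$.

\emph{Step 4: from the tangent space to the operator.} We first describe this step for exact data. Use the quadratic form in (\ref{eq.maps}) to change coordinates so that $X(\cdot)$ is an isometry. For $\xi\perp\xi_0$ we then have $X(\xi)=xv^\top+uw^\top$, whose singular values are $\|x\|_2$ and $\|w\|_2$. Therefore, on $\xi_0^\perp$,
\[
h(\xi):=2\|X(\xi)\|_4^4-\|X(\xi)\|_F^4=(\|x\|_2^2-\|w\|_2^2)^2=(\xi^\top J\xi)^2.
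\]
Here $J$ is a symmetric orthogonal matrix whose two eigenspaces correspond to $\{xv^\top:x\perp u\}$ and $\{uw^\top:w\perp v\}$.

In any orthonormal basis $(f_i)$ of $\xi_0^\perp$, some entry of $J$ has modulus at least $d^{-1/2}$. So the largest value of $h$ at the points $f_i$ and $(f_i\pm f_j)/\sqrt2$, $i\ne j$, is at least $1/d$. At a point attaining it, differentiation gives
\[
\frac1{4\sqrt h}\Big(\nabla^2h-\frac{\nabla h\,\nabla h^\top}{2h}\Big)=\pm J.
\]
We thus know the two eigenspaces. Orthonormal bases of them correspond to matrices $u_i'v^\top$ $(2\le i\le m)$ and $u{v_j'}^\top$ $(2\le j\le n)$, where $U=(u,u_2',\dots,u_m')$ and $V=(v,v_2',\dots,v_n')$ are orthogonal. The identity
$\left(\begin{smallmatrix}1&1\\1&0\end{smallmatrix}\right)^3=\left(\begin{smallmatrix}3&2\\2&1\end{smallmatrix}\right)$
shows that $Y=uv^\top+u_i'v^\top+u{v_j'}^\top\in T$ satisfies
\begin{align}\label{eq.fib}
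\A(u_i'{v_j'}^\top)=\A(Y\pw3)-2\A(Y)-\A(uv^\top).
\end{align}
The right side is known from (\ref{eq.maps}). We now have $\A(Ue_ie_j^\top V^\top)$ for all $i,j$, and we define $\tilde\A(e_ie_j^\top)$ to be this vector. If $m<n$, the two eigenspaces are distinguished by their dimensions. If $m=n$, exchanging them composes the result with transposition. In both cases $\tilde\A=\A\circ g$ for a symmetry $g$.

Now consider the inexact data. Apart from linear operations and evaluation of polynomials of degree at most four, this step uses the inverse square root of a matrix with spectrum in $[0.6,1.7]$, division by $h\ge1/(2d)$ and by its square root, and eigenspaces with a constant spectral gap. Each operation amplifies errors by at most $n^C$, and only a bounded number of them are composed. Moreover, an orthonormal basis of a perturbed subspace is within a constant times the perturbation of some orthonormal basis of the exact subspace. Hence $\|\tilde\A-\A\circ g\|_{op}\le(nq)^C\mu_*$ for some symmetry $g$. By (\ref{eq.mu}), this is at most $\eta$.
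\end{proof}

\begin{proof}[Proof of Theorem \ref{the.1}]
For independent standard normal variables $\omega,\omega'$ and $|t|<1$, we have $\E e^{t\omega\omega'}=(1-t^2)^{-1/2}$. Put $Z=\A^*a$ in diagonal form. By rotation invariance of $P_j$ and $Q_j$, for small $a$,
\[
\log\E e^{\ip a{y_j}}=\frac12a^\top\Sigma a-\frac r2\log\det(I-ZZ^\top)=\frac12a^\top\Sigma a+\sum_{k=2,4,\dots}\frac rkF_k(a).
\]
So for even $k\ge4$, the $k$th cumulant of $\ip a{y_j}$ equals $r(k-1)!\,F_k(a)$, whatever $\Sigma$ is.

Each coordinate of $y_j$ is a centered polynomial of degree two in Gaussian variables, with variance at most $2M^3$. By hypercontractivity and H\"older's inequality, every monomial of degree at most $4q$ in these coordinates has second moment $L^{O(1)}$. There are $L^{O(1)}$ such monomials. By Chebyshev's inequality, with probability at least $1-1/M$ all their empirical means are accurate to within $L^{O(1)}/\sqrt N$. A joint cumulant of order $k\le4q$ is a sum of at most $k^k$ products of moments of total degree $k$, with coefficients of modulus at most $k!$. Thus $N=L^{C_2}$ snapshots give the coefficients required in Theorem \ref{the.2}.

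It remains to supply a seed. If $\|w-w'\|_2\le\rho\|w'\|_2$ with $\rho<1$ and $w'\ne0$, the cosine of the angle between $w$ and $w'$ is at least $\sqrt{1-\rho^2}$. In setting (a), the normalized snapshots therefore include a seed with $r_0=r$ and $\beta^2=3/4$. Then $\theta^2=8r/(3s)\le8/9$, so $\log(1/\theta)\ge c\log(s/r)$. In setting (b), the normalization of $\hat\A(e_1e_1^\top)$ is a seed with $r_0=1$ and $\beta^2=5/32$. Then $\theta^2\le13/s$, so $\log(1/\theta)\ge c\log s$. In both settings (\ref{eq.q}) holds for large $C_1$, and Theorem \ref{the.2} gives an $\eta$-calibration.

For (\ref{eq.rec}) we use \cite[Proposition 3.1]{CZ} with $t=2$. It states that if an operator has $\delta_{2r}\le\delta<1/\sqrt2$ and a matrix $W$ is feasible at tolerance $\epsilon'$, then every nuclear norm minimizer is within $C(\delta)(\epsilon'+\|W_{[r]^c}\|_*/\sqrt r)$ of $W$ in Frobenius norm. Since $\eta\le1/10$, the operator $\tilde\A$ has $\delta_{2r}\le0.58$, and $W=g^{-1}(X)$ is feasible. This proves (\ref{eq.rec}).
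\end{proof}

\begin{proof}[Proof of Theorem \ref{the.3}]
Let $A_k,\tilde A_k,\hat A_k,E_k\in\R^{m\times n}$ represent the $k$th coordinates of $\A,\tilde\A,\hat\A,\mathcal E$. Put $\sigma=\epsilon/\sqrt M$.

(i) For $Y\in\R^{m\times m}$ and $W\in\R^{n\times n}$ define
\[
\mathcal Q(Y,W)=\sum_k\Big(\|Y\tilde A_k\|_F^2+\|\tilde A_kW^\top\|_F^2-2\ip{Y\tilde A_kW^\top}{\hat A_k}\Big),\qquad
\mathcal S=n\|Y\|_F^2+m\|W\|_F^2.
\]
Eigenvalues of quadratic forms are taken relative to $\mathcal S$. Note that $2\|Y\|_*\|W\|_*\le\mathcal S$. Suppose first that $g(X)=UXV^\top$. After the substitution $(Y,W)\to(YU,WV)$, we may assume $U=I$ and $V=I$.

Let $\mathcal Q_0$ be the form obtained by replacing both $\tilde A_k$ and $\hat A_k$ by $A_k$. Its gradient vanishes at $(I,I)$, so $(I,I)$ is an eigenvector with eigenvalue zero. By the RIP, the first two sums in $\mathcal Q_0$ differ from $\mathcal S$ by at most $\mathcal S/3$. For $Y=x{x'}^\top$ and $W=w{w'}^\top$ with unit factors,
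\begin{align}\label{eq.cross}
\sum_k\ip{YA_kW^\top}{A_k}=\ip{\A(x'{w'}^\top)}{\A(xw^\top)},
\end{align}
which by polarization is within $1/3$ of $\tr Y\tr W$. Expanding general $Y$ and $W$ into rank-one terms gives
\[
\big|\mathcal Q_0-(\mathcal S-2\tr Y\tr W)\big|\le\tfrac23\mathcal S.
\]
The form $\mathcal S-2\tr Y\tr W$ has eigenvalues $0,1,2$, and $0$ is simple. So all other eigenvalues of $\mathcal Q_0$ are at least $1/3$.

For $\|Y\|_F=\|W\|_F=1$, the variable $\sum_k\ip{YA_kW^\top}{E_k}$ is centered Gaussian with variance $\sigma^2\sum_k\|YA_kW^\top\|_F^2\le\frac43\sigma^2$. A union bound over $\frac14$-nets bounds this bilinear form by $C\sigma n$, with probability at least $1-e^{-n}$. Its contribution to $\mathcal Q$ is then at most $C\gamma\mathcal S$. Since $M\ge n$, a net argument also gives $\|\mathcal E(xw^\top)\|_2\le C\epsilon$ for all unit $x,w$, with the same probability. By the rank-one expansion used in (\ref{eq.cross}), replacing $A_k$ by $\tilde A_k$ costs at most $C\eta(1+\epsilon)\mathcal S$. Hence $|\mathcal Q-\mathcal Q_0|\le C\gamma\mathcal S$.

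Take a lowest eigenvector $(Y,W)$ of $\mathcal Q$ with $\mathcal S=2mn$, and let $\hat U,\hat V$ be nearest orthogonal matrices to $Y,W$. In the original coordinates, the Davis--Kahan theorem gives, up to a common sign,
\begin{align}\label{eq.UV}
\|\hat U-U\|_F^2/m+\|\hat V-V\|_F^2/n\le C\gamma^2.
\end{align}

If $m=n$, we carry this out for both $(\tilde A_k)$ and $(\tilde A_k^\top)$, and keep the operator with the smaller lowest eigenvalue. For the correct orientation this eigenvalue is at most $C\gamma$. For the other orientation, the same computation applies with $\tr(YW)$ in place of $\tr Y\tr W$. It gives the lower bound $1/3-1/n-C\gamma$, outside a further event of probability $e^{-n}$. So the correct orientation is chosen.

Finally let $X^*$ be as in (\ref{eq.rec}) with $\epsilon'=2\eta\|\hat y\|_2$, and put $\hat X=\hat UX^*\hat V^\top$. Then
\[
\|\hat X-X\|_F\le C\eta\|X\|_F+\|(\hat UU^\top-I)X\|_F+\|X(V\hat V^\top-I)\|_F.
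\]
Both $\E XX^\top$ and $\E X^\top X$ are multiples of the identity, so (\ref{eq.UV}) proves (i).

(ii) We use the van Trees argument \cite{GL} on the orthogonal group. Let $V$ be Haar distributed, so that $\hat A_k=A_kV^\top+E_k$. Give the estimator $XV$ and all $X_jV$ and $z_j$. These determine $\hat y$ and the snapshots, and they are independent of $(V,\mathcal E)$. The best estimate of $X$ is then $(XV)\bar V^\top$, where $\bar V=\E[V\mid\hat\A]$. Its risk is $\rho\,\E\|X\|_F^2$, where $\rho=\E\|V-\bar V\|_F^2/n$.

For $\Omega=e_ie_j^\top-e_je_i^\top$, $i<j$, let $\partial_\Omega$ be the derivative along $t\mapsto Ve^{t\Omega}$ with $\hat\A$ fixed. Let $\ell_\Omega$ be this derivative of the log-likelihood of $\hat\A$. By the RIP,
\[
\E\ell_\Omega^2=\sigma^{-2}\sum_k\|A_k\Omega\|_F^2\le\frac{8m}{3\sigma^2}.
\]
Put $h_\Omega=\ip{V-\bar V}{V\Omega}=-\ip{\bar V}{V\Omega}$. Then $\sum_\Omega h_\Omega^2\le2\|V-\bar V\|_F^2$. Invariance of Haar measure gives $\E\,\partial_\Omega h_\Omega=-\E\,h_\Omega\ell_\Omega$. Since $\sum_\Omega\Omega^2=-(n-1)I$ and $\E\ip{\bar V}V=n(1-\rho)$, the Cauchy--Schwarz inequality yields
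\[
n(n-1)(1-\rho)=\sum_\Omega\E\,\partial_\Omega h_\Omega\le(2n\rho)^{1/2}\Big(\frac{n(n-1)}2\cdot\frac{8m}{3\sigma^2}\Big)^{1/2}.
\]
Thus $\rho\ge(1-\rho)^2\gamma^2/3$, and so $\rho\ge\min\{1/2,\gamma^2/12\}$. This bounds the risk averaged over $V$, and hence the risk for some $V$.
\end{proof}

\section{The algorithm}

We collect the steps of the calibration procedure. Its sample size is far beyond what can be simulated, so we report no numerical experiments.

\begin{enumerate}
\item Estimate $F_q,\dots,F_{4q}$ from the empirical cumulants of the snapshots.
\item Start from the best normalized snapshot, or from the normalization of $\hat\A(e_1e_1^\top)$. Increase $F_q$ on the sphere until (\ref{eq.second}) holds, and let $y$ be the normalized gradient of $F_{2q+2}$.
\item Solve (\ref{eq.dual}), replace $y$ by the normalized gradient of $F_{3q-2}$ at the solution, and halve $\mu$. Repeat until $\mu<2\mu_*$.
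\item Take the top $m+n-1$ eigenvectors of $\nabla^2F_{q+2}$ at $a(y,\mu)$, and interpolate the maps (\ref{eq.maps}) on their span.
\item Diagonalize $J$ and assemble $\tilde\A$ by (\ref{eq.fib}).
\end{enumerate}

\section{Conclusion}

Under the restricted isometry condition (\ref{eq.rip}), the measurement operator can be computed, up to symmetry, from moderately noisy measurements of unknown low-rank matrices with Gaussian factors. The perturbation of the decoder's copy then affects only the orientation of the recovered matrix, and for Gaussian perturbations we have found the order of that effect. Two questions remain open. We do not know whether polynomial time is possible for every such operator when $s=O(r)$ and $r$ is small, where our bound is $M^{O(\log n)}$. Also, the cumulant identity uses the Gaussian laws of the factors and the noise. For other laws, Theorem \ref{the.2} reduces calibration to estimating the polynomials $F_k$ and supplying a seed.

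\end{document}
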